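# Exact Implementability with Finitely Many Markov Types Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The basic inverse problem of mechanism design asks whether some payments make a given allocation rule truthful. In static settings with finitely many types, the answer is a finite list of monotonicity inequalities. We show that no such list exists in general for dynamic settings.

Our model has one buyer, one item per period, an infinite horizon, and any rational discount factor in (0,1). Values follow a finite Markov chain that has full support and is ordered by stochastic dominance. The allocation depends on the last two reports and is nondecreasing in the current one. We prove that the sets of implementable rules are universal: their rational affine sections over a cube are exactly the convex subsets defined by a computably enumerable family of rational linear inequalities. Hence implementability is undecidable, even in one fixed environment. We also construct a rule that bounded payments implement but no bounded computable payments do. With a finite horizon, the problem is PSPACE-hard.

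These results concern exact incentive compatibility. We give polynomial-time algorithms for fixed accuracy and discount factor, and for chains with collinear rows.

## 1 Introduction

Most of mechanism design starts by describing the *implementable* allocation rules, those for which some payments make truthful reporting optimal. For a single item, they are the monotone rules (Myerson, 1981). For general types, they are the cyclically monotone rules (Rochet, 1987). With finitely many types, either condition defines a polytope and can be tested in polynomial time.

Less is known when types evolve. For a continuum of one-dimensional types, and under regularity conditions, Pavan et al. (2014) characterize implementability by an envelope formula and an integral monotonicity condition. With finitely many types, no envelope formula pins down the buyer's payoff. Battaglini (2005) solves the two-type contracting problem, and Battaglini & Lamba (2019) show that local incentive constraints often fail to suffice with more types.

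Anonymous (2025) propose to avoid such characterizations by treating dynamic mechanism design as an *inverse game*. The desired behavior, truthful reporting, is fixed, and one searches for mechanism parameters that make it an equilibrium. Their motivation is that inverse games are tractable in large classes where computing equilibria is hard (Goktas et al., 2024). Their guarantees are approximate, and hold within a parameterized class of mechanisms that compress the report history.

This leaves two questions. Is the dynamic inverse problem itself tractable? And can some parameterized class always supply the payments? We study both in the simplest case, where the allocation rule is given and only payments are sought. For exact incentive compatibility, both answers are negative. The usual comparison is even reversed: the forward problem, finding a best response to a finite-state mechanism, takes polynomial time, while the inverse problem is undecidable.

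**Contribution.** Our lower bounds hold for one buyer with finitely many values and an exogenous, stochastically monotone chain with full support. The rules depend on the last two reports and are nondecreasing in the current one.

In Section 3, we determine which convex sets arise as affine sections of the set of implementable rules (Theorem 3.1). It follows that, in one fixed environment, implementability is undecidable and is not described by any finite system of polynomial inequalities. In Section 4, we construct an implementable rule all of whose bounded implementing payment rules are noncomputable (Theorem 4.1). We then prove PSPACE-hardness for finite horizons (Theorem 4.2) and identify tractable cases (Proposition 4.3).

The closest lower bounds we know are NP-hardness results for *optimizing* over dynamic mechanisms (Papadimitriou et al., 2016; Zhang & Conitzer, 2021). Ours need no objective for the principal and no participation constraint. Appendix A discusses further related work.

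## 2 Preliminaries

**Environments.** An environment consists of:

- a finite type space $\mathcal T$, ordered by distinct rational values $v_t\ge 0$;
- a rational initial distribution $\omega$ and a rational transition kernel with rows $F_t$, all with full support;
- a rational discount factor $\gamma\in(0,1)$.

It is *regular* if $F_t$ first-order stochastically dominates $F_r$ whenever $v_t>v_r$. We write $B=\max_t v_t/(1-\gamma)$.

In each period the buyer privately observes her type $t$ and makes a report $r$. If $h\in\mathcal T^*$ lists her earlier reports, she receives the item with probability $x(hr)$, pays $p(hr)$, and earns $v_tx(hr)-p(hr)$. She maximizes her expected discounted payoff and may randomize. The horizon is infinite unless stated otherwise.

**Rules.** A *one-lag rule* is a table $x(r',r)\in[0,1]$ indexed by the previous and current reports. In period 0, we take $r'$ to be the lowest type. The rule is *monotone* if it is nondecreasing in $r$.

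**Implementability.** We allow any payment rule $p$ whose discounted absolute payments have finite expectation under truthful reporting. It *implements* $x$ if no reporting strategy with the same integrability property earns more than truthful reporting. When $p$ is bounded, every strategy has that property. The *exploitability* of $(x,p)$ is the supremum of the gains from deviating.

The *continuation value* $w_h(t)$ is the payoff from now on of a buyer who has reported $h$, has current type $t$, and will be truthful. The following recursion is a form of that of Fernandes & Phelan (2000).

**Lemma 2.1.** *A rule $x$ is implementable if and only if there is a bounded family of vectors $w_h\in\mathbb R^{\mathcal T}$, $h\in\mathcal T^*$, such that*

$$w_h(t)-w_h(r)\ \ge\ (v_t-v_r)\,x(hr)+\gamma\langle F_t-F_r,\,w_{hr}\rangle\qquad\text{for all }h,t,r. \tag{1}$$

*The continuation values of any implementing payment rule satisfy (1) and $|w_h(t)-w_h(r)|\le B$. Every implementable rule is implemented by bounded payments with nonnegative continuation values. The same holds for horizon $T$, with $w_h=0$ for $|h|=T$ and (1) required for $|h|<T$.*

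Thus participation constraints at every history can be met at no extra cost in implementability. If types are i.i.d., the last term of (1) vanishes, and a one-lag rule is implementable exactly when it is monotone.

**Computability.** We abbreviate "computably enumerable" to c.e. A payment rule is *computable* if an algorithm approximates $p(h)$ to any requested precision. We use two classical facts.

- Every c.e. subset of $\mathbb N^a$ is the projection of the zero set in $\mathbb N^q$ of an integer polynomial, for some $q\ge a$ (Matiyasevich, 1993).
- There are disjoint c.e. sets $A_0,A_1\subset\mathbb N$ such that no computable set contains $A_1$ and avoids $A_0$ (see Soare, 1987).

## 3 The Inverse Game Is Universal

Call $C\subseteq[-1,1]^k$ an *enumerable convex set* if it is the intersection of the cube with a c.e. family of rational closed half-spaces.

**Theorem 3.1 (Universality).** *Fix a rational $\gamma\in(0,1)$. For $C\subseteq[-1,1]^k$, the following are equivalent.*

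*(i) $C$ is an enumerable convex set.*

*(ii) There are a regular environment with discount factor $\gamma$ and an injective rational affine map $z\mapsto x^z$, from $[-1,1]^k$ to monotone one-lag rules, such that*
$$C=\{z: x^z\text{ is implementable}\}.$$

*In (ii), the kernel can be chosen arbitrarily close to the uniform i.i.d. kernel.*

The i.i.d. characterization therefore does not survive arbitrarily weak persistence. Convexity and enumerability are the only restrictions on these sections.

**Corollary 3.2.** *Fix a rational $\gamma\in(0,1)$.*

*(a) There is a regular environment in which deciding whether a rational monotone one-lag rule is implementable is $\Pi_1$-complete, that is, equivalent to the non-halting problem. In this environment the implementable one-lag rules do not form a semialgebraic set.*

*(b) For a unit-demand buyer with several items, whose values are part of the input, implementability is undecidable even for deterministic rules that depend only on the current report.*

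Part (a) excludes a general counterpart of Myerson's lemma given by finitely many inequalities. Part (b) excludes a decidable counterpart of Rochet's theorem.

**Recursive linear programs.** Our lower bounds come from one embedding. Let $Q\subseteq[-1,1]^{k(m+1)}$ be a rational polytope, given by a list of inequalities. A *$Q$-tree* is a family of vectors $z_\nu\in\mathbb R^k$, indexed by words $\nu\in[m]^*$, such that

$$(z_\nu,z_{\nu1},\dots,z_{\nu m})\in Q\qquad\text{for all }\nu .$$

Its *root* is $z_\varnothing$. A *$Q$-tree of depth $K$* needs this condition only for $|\nu|\le K$.

**Theorem 3.3 (Embedding).** *Fix a rational $\gamma\in(0,1)$. From $Q$, one can compute in polynomial time a regular environment and an injective rational affine map $z\mapsto x^z$, from $[-1,1]^k$ to monotone one-lag rules, with the following properties.*

*(a) The rule $x^z$ is implementable if and only if there is a $Q$-tree with root $z$.*

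*(b) There are a computable map $\nu\mapsto h(\nu)$ and a rational affine map $\Lambda$ with this property: if $w$ are the continuation values of payments implementing $x^z$, then $(\Lambda w_{h(\nu)})_\nu$ is a $Q$-tree with root $z$.*

*(c) For any horizon $T\ge5$, the last-period table of $x^z$ can be replaced by another monotone table, computable in polynomial time for rational $z$, so that the following holds. The $T$-period rule is implementable if a $Q$-tree with root $z$ exists. It is not implementable if there is no such tree of depth $T-5$.*

*The kernel can be chosen arbitrarily close to the uniform i.i.d. kernel.*

The proof is in Appendix B. It uses the fact that, after a report $r$, a single vector $w_{hr}$ must deter every type from making that report. Different types evaluate this vector with different beliefs, so together they impose a system of linear constraints on it.

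Two obstacles remain. First, (1) has only one-sided constraints. We store each number together with its negative and force their sum to vanish. Second, discounting makes continuation values expand as they are passed forward. We store data at two scales to offset this expansion.

## 4 Computational Results

### 4.1 Payments That Cannot Be Computed

Undecidability says that no single algorithm handles all rules. One might still hope that each implementable rule has some payment algorithm of its own.

**Theorem 4.1.** *For every rational $\gamma\in(0,1)$, there are a regular environment and a rational monotone one-lag rule that is implemented by bounded payments, but by no bounded computable payment rule. No finite-state payment rule implements it, even with real outputs.*

In particular, no recurrent network with rational weights, computable activations and bounded outputs implements this rule exactly, whatever its size. The environment has outcome-independent transitions and rewards that are linear in the outcome. It is therefore of the contextual-bandit kind for which Anonymous (2025) state their strongest guarantee. There is no conflict with that guarantee, which is approximate and relative to a chosen class. The theorem shows that passing to such a class can lose exactly implementable rules.

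### 4.2 Finite Horizons

With horizon $T$, (1) is a linear program of size $|\mathcal T|^{O(T)}$. A polynomial-time test would imply P = PSPACE.

**Theorem 4.2.** *Fix a rational $\gamma\in(0,1)$. With the horizon given in unary, implementability is PSPACE-hard. This holds for regular environments and rules given by two monotone one-lag tables, one for the last period and one for all earlier periods.*

### 4.3 Tractable Cases

**Proposition 4.3.** *Let $x$ be a rational one-lag rule.*

*(a) If $p$ is given by a finite automaton with rational outputs, the exploitability of $(x,p)$ and a best response can be computed in polynomial time.*

*(b) For each $K$, a linear program of size $|\mathcal T|^{O(K)}$ either certifies that $x$ is not implementable or yields finite-state payments with exploitability at most $2B\gamma^K$. For fixed $\gamma$ and fixed accuracy relative to $B$, this takes polynomial time.*

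*(c) If the rows of $F$ lie on a line, as they do with two types, then the implementable one-lag rules form a polytope, and membership is decidable in polynomial time.*

## 5 Conclusion

With finitely many Markov types, incentive constraints can express any enumerable convex set, even for a single item and a monotone rule with one lag. In general, exact implementability has no decidable characterization, and bounded implementing payments need not be computable.

The lower bounds have limits. A non-implementable rule in our construction may be exploitable by only a tiny amount, so we do not rule out approximation algorithms that are polynomial in $1/\varepsilon$. The fixed environment of Corollary 3.2 has many types, and we do not know whether three already suffice for undecidability. We also leave open single-item rules that depend only on the current report.

## References

Abreu, D., Pearce, D., and Stacchetti, E. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58(5), 1990.

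Anonymous. Mechanism design as inverse games: A computational approach to dynamic mechanism design. Manuscript, 2025.

Backhoff Veraguas, J., Beiglböck, M., Lin, Y., and Zalashko, A. Causal transport in discrete time and applications. *SIAM Journal on Optimization*, 27(4), 2017.

Balas, E. Disjunctive programming. *Annals of Discrete Mathematics*, 5, 1979.

Battaglini, M. Long-term contracting with Markovian consumers. *American Economic Review*, 95(3), 2005.

Battaglini, M. and Lamba, R. Optimal dynamic contracting: The first-order approach and beyond. *Theoretical Economics*, 14(4), 2019.

Bell, P., Halava, V., Harju, T., Karhumäki, J., and Potapov, I. Matrix equations and Hilbert's tenth problem. *International Journal of Algebra and Computation*, 18(8), 2008.

Datta, R. S. Universality of Nash equilibria. *Mathematics of Operations Research*, 28(3), 2003.

Fernandes, A. and Phelan, C. A recursive formulation for repeated agency with history dependence. *Journal of Economic Theory*, 91(2), 2000.

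Garrett, D., Pavan, A., and Toikka, J. Robust predictions in dynamic screening. Working paper, 2018.

Goktas, D., Greenwald, A., Zhao, S., Koppel, A., and Ganesh, S. Efficient inverse multiagent learning. *ICLR*, 2024.

Kiefer, S. On computing the total variation distance of hidden Markov models. *ICALP*, 2018.

Madani, O., Hanks, S., and Condon, A. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

Matiyasevich, Y. *Hilbert's Tenth Problem*. MIT Press, 1993.

Myerson, R. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

Nachbar, J. and Zame, W. Non-computable strategies and discounted repeated games. *Economic Theory*, 8, 1996.

Papadimitriou, C., Pierrakos, G., Psomas, C.-A., and Rubinstein, A. On the complexity of dynamic mechanism design. *SODA*, 2016.

Pavan, A., Segal, I., and Toikka, J. Dynamic mechanism design: A Myersonian approach. *Econometrica*, 82(2), 2014.

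Rahman, D. Detecting profitable deviations. *Journal of Mathematical Economics*, 2024.

Renault, J., Solan, E., and Vieille, N. Dynamic sender–receiver games. *Journal of Economic Theory*, 148(2), 2013.

Rochet, J.-C. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2), 1987.

Soare, R. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

Zhang, H. and Conitzer, V. Automated dynamic mechanism design. *NeurIPS*, 2021.

## A Additional Related Work

**Dynamic implementability.** Continuation values as state variables go back to Abreu et al. (1990) and, for persistent types, to Fernandes & Phelan (2000). Garrett et al. (2018) derive properties of optimal mechanisms without characterizing the implementable set. A dual view asks whether some statistically undetectable deviation is profitable; see Rahman (2024), and Renault et al. (2013) for Markov types. Such deviations are causal couplings in the sense of Backhoff Veraguas et al. (2017). By Corollary 3.2, no characterization along these lines can be decidable in general.

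**Complexity.** Papadimitriou et al. (2016) prove NP-hardness of optimal deterministic two-period auctions. Zhang & Conitzer (2021) prove NP-hardness of approximating the principal's optimum in unstructured environments with long horizons. Both give linear programs over histories, and the program in Proposition 4.3(b) is of this kind.

**Undecidability and universality.** Undecidability is known for planning under partial observation (Madani et al., 2003) and for comparing hidden Markov models (Kiefer, 2018). Noncomputable best responses arise in discounted repeated games (Nachbar & Zame, 1996). Theorem 3.1 is in the spirit of the universality of Nash equilibria (Datta, 2003).

**Borrowed techniques.** Evaluating polynomials by matrix products is standard (see Bell et al., 2008). So is encoding a disjunction by splitting a vector within a cone (Balas, 1979). The new step is Theorem 3.3, which realizes these devices through the incentive constraints of a single buyer.

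## B Proof of Theorem 3.3

We pass through an intermediate object. A *comparison system* consists of a set $L=\{0,\dots,n\}$, constants $c(t,r)$ with $c(r,r)=0$, and vectors $D_t\in\mathbb R^L$ whose coordinates sum to zero. We write $D_t(u)=\langle D_t,u\rangle$. A *solution* is a bounded family $u_h\in\mathbb R^L$, $h\in L^*$, with $u_h(0)=0$ and

$$u_h(t)-u_h(r)\ \ge\ c(t,r)+D_t(u_{hr})-D_r(u_{hr})\qquad\text{for all }h,t,r. \tag{2}$$

Since $u_h(0)=0$, we specify $D_t$ only on the other coordinates. Its coordinate at 0 is chosen to make the sum zero.

### B.1 From Q-Trees to Comparison Systems

Fix a rational $\eta\in(0,1]$ and a root $z\in[-1,1]^k$. The set $L$ consists of:

- the reference element $0$;
- *branch* elements $b_1,\dots,b_m$ and $b_*$, where $b_*$ is numbered $n$;
- *free* elements $f_j$, for $j\in[k]$;
- *data* elements $d^\pm_{a,j}$, for $a\in\{0,\dots,m\}$ and $j\in[k]$;
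- one element $\theta$ for each *test* below.

Let $s_0=\eta$ and $s_a=\eta^2$ for $a\ge1$. For $u\in\mathbb R^L$, put $Z^\pm_{a,j}(u)=u(d^\pm_{a,j})/s_a$. Block $Z_0$ will hold the vector at a tree node, and block $Z_a$ the vector at its $a$-th child.

**Tests.** The *ordinary tests* are

$$\sum_{a,j}\big(Z^+_{a,j}+Z^-_{a,j}\big)\le0$$

and, for each inequality $\langle\alpha,\cdot\rangle\le\beta$ of $Q$,

$$\langle\alpha^+,Z^+\rangle+\langle\alpha^-,Z^-\rangle\le\beta .$$

Here $\alpha^\pm\ge0$ are the positive and negative parts of $\alpha$. The *root tests* are $Z^\pm_{0,j}\le\pm z_j$.

Rescale each test, by a positive factor independent of $z$, to the form $D_\theta(u)\le\beta_\theta$. We require that $|\beta_\theta|\le1$ and that the coefficients of $D_\theta$ on the data coordinates, which are nonnegative, sum to at most $\eta$.

**Vectors.** The tests define $D_\theta$. For data elements, set

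$$D_{d^\pm_{0,j}}(u)=\pm\eta\,u(f_j),\qquad D_{d^\pm_{a,j}}(u)=\eta\,u(d^\pm_{0,j})\quad(a\ge1).$$

All other $D_t$ are zero. Define $\bar u$ by $\bar u(f_j)=1$, $\bar u(d^\pm_{a,j})=s_a$, and $\bar u(t)=0$ otherwise.

**Constants.** Set $c(t,r)=-4$ for $t\ne r$, except for the pairs in the table. Here $b$ is any branch element and $d$ is any data element. The last column gives the resulting form of (2). Rows (R6) and (R7) use $u_h(b)=0$ from (R1).

| | Pairs $(t,r)$ | $c(t,r)$ | Constraint |
|---|---|---|---|
| (R1) | $(b,0)$, $(0,b)$ | $0$ | $u_h(b)=0$ |
| (R2) | $(f_j,0)$, $(0,f_j)$ | $-1$ | $-1\le u_h(f_j)\le1$ |
| (R3) | $(0,d)$ | $0$ | $u_h(d)\le D_d(u_{hd})$ |
| (R4) | $(0,\theta)$ | $D_\theta(\bar u)$ | $u_h(\theta)\le D_\theta(u_{h\theta})-D_\theta(\bar u)$ |
| (R5) | $(d^\pm_{0,j},0)$ | $0$ | $Z^\pm_{0,j}(u_h)\ge\pm u_{h0}(f_j)$ |
| (R6) | $(d^\pm_{a,j},b_a)$, $a\ge1$ | $0$ | $Z^\pm_{a,j}(u_h)\ge Z^\pm_{0,j}(u_{hb_a})$ |
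| (R7) | $(\theta,b)$, with $\theta$ ordinary or $b=b_*$ | $-\beta_\theta$ | $u_h(\theta)\ge D_\theta(u_{hb})-\beta_\theta$ |

We have $\|D_t\|_1\le2\eta$ and $|c|\le4$. The number $n$ does not depend on $\eta$. Only $c$ depends on $z$, and it does so affinely and injectively.

For $\nu=a_1\cdots a_i$, let $h(\nu)=b_*b_{a_1}\cdots b_{a_i}$.

**Lemma B.1.** *If $u$ is a solution, then $z_\nu=Z_0^+(u_{h(\nu)})$ is a $Q$-tree with root $z$. Conversely, if a $Q$-tree with root $z$ exists, there is a solution with $|u_h(t)|\le\bar u(t)$ for all $h,t$.*

*Proof.* Let $u$ be a solution.

*Upper bounds.* By (R2) and (R3), $u_h(d^\pm_{0,j})\le\eta$ for every $h$. Applying (R3) again gives $u_h(d^\pm_{a,j})\le\eta^2$ for $a\ge1$. So all data coordinates are at most those of $\bar u$. Since tests have nonnegative coefficients, (R4) gives $u_h(\theta)\le0$. By (R7), every $u_{hb}$ passes the ordinary tests, and $u_{hb_*}$ also passes the root tests.

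*Lower bounds.* Adding the two signs in (R5) gives $Z^+_{0,j}+Z^-_{0,j}\ge0$ at every history. Adding the two signs in (R6) then gives the same for every block $a\ge1$.

*Reading off the tree.* At a history $h(\nu)$, the first ordinary test now forces $Z^-=-Z^+$. The other ordinary tests then say that $Z^+\in Q$. At $h(\varnothing)$, the root tests say that $Z_0^+=z$. Finally, since $Z^-=-Z^+$ at both $h(\nu)$ and $h(\nu a)$, the two signs of (R6) give $Z_a^+(u_{h(\nu)})=z_{\nu a}$. This proves the first claim.

For the converse, take a $Q$-tree with root $z$. We use two kinds of vectors.

- The *tree vector* $u^\nu$ has $Z^\pm=\pm(z_\nu,z_{\nu1},\dots,z_{\nu m})$ and all non-data coordinates zero.
- For $\phi\in[-1,1]^k$, the *top vector* $\bar u^\phi$ is $\bar u$ with its free coordinates replaced by $\phi$.

Start from $u_\varnothing=\bar u$, and define $u_{hr}$ from $u_h$ as follows.

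| $r$ | If $u_h=u^\nu$ | If $u_h$ is a top vector |
|---|---|---|
| $0$ | $\bar u^{z_\nu}$ | $\bar u^{0}$ |
| $b_a$ | $u^{\nu a}$ | $u^\varnothing$ |
| $b_*$ | $u^\varnothing$ | $u^\varnothing$ |
| $d^\pm_{0,j}$ | $\bar u^{\pm(1,\dots,1)}$ | $\bar u^{\pm(1,\dots,1)}$ |
| any other | $\bar u$ | $\bar u$ |

All these vectors satisfy $|u(t)|\le\bar u(t)$, which gives (R1), (R2) and $u_h(\theta)=0$.

In (R3) the right side equals $\bar u(d)$, and in (R4) both sides are zero. Constraints (R5) and (R6) hold with equality at tree vectors. They hold at top vectors because $Z^\pm=1$ there. Constraint (R7) holds because tree vectors pass the ordinary tests and $u^\varnothing$ passes the root tests.

The remaining constraints have $c=-4$. They hold because each of the other four terms of (2) has absolute value at most 1. ∎

### B.2 From Comparison Systems to a Single Item

Choose $\eta\le\gamma/(100n^2)$, and let $\mathbf 1_t$ denote a unit vector.

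**Ordering the vectors.** Put

$$D'_t=D_t+2\eta t\,(\mathbf 1_n-\mathbf 1_0).$$

The vector $D_t-D_{t-1}$ sums to zero and has $\ell_1$-norm at most $4\eta$. Its upper tail sums are therefore at least $-2\eta$. Hence all upper tail sums of $D'_t-D'_{t-1}$ are nonnegative. Also $D'_0=0$ and $\|D'_t\|_1\le6\eta n\le\frac12$.

Replacing $D$ by $D'$ does not change the solutions. With $D$, (R1) gives $u_h(n)=0$. With $D'$, the same two constraints give

$$2\eta n\,u_{h0}(n)\ \le\ u_h(n)\ \le\ 2\eta n\,u_{hn}(n). \tag{3}$$

Since $u$ is bounded and $2\eta n<1$, taking the supremum and infimum over $h$ again gives $u_h(n)=0$. On vectors with $u(n)=u(0)=0$, the forms $D_t$ and $D'_t$ agree.

**The environment.** Let $\mathcal T=L\cup\{j^-,j^+:j\in[n]\}$. The pair $\{j^-,j^+\}$ is *group* $j$, and $L$ is group $n+1$. The pairs serve to deliver the constants $c$. With $M=100n(n+2)$, set

$$v_{j^-}=Mj,\qquad v_{j^+}=Mj+1,\qquad v_t=M(n+1)+t\quad(t\in L).$$

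Let $\omega$ be uniform, let $F_{j^\pm}=\omega$, and for $t\in L$ let

$$F_t=\omega+\frac1\gamma\Big(D'_t+\eta\sum_{j=1}^t(\mathbf 1_{j^+}-\mathbf 1_{j^-})\Big).$$

Each entry differs from $1/(3n+1)$ by at most $6\eta n/\gamma<1/(3n+1)$. So $F$ has full support, and it tends to the uniform kernel as $\eta\to0$.

The rows equal $\omega$ for all types up to and including $0\in L$. After that, each difference $F_t-F_{t-1}$ has nonnegative upper tail sums. The environment is therefore regular.

**The rule.** Let $\bar x_g=g/(n+2)$ and $\lambda=1/(32(n+2))$. Set $x^z(r',t)=\bar x_{n+1}$ for $t\in L$, and

$$x^z(r',j^\pm)=\begin{cases}\bar x_j+\lambda\big(c(j,r')-c(j-1,r')\big)&\text{if } r'\in L,\\ \bar x_j&\text{otherwise.}\end{cases}$$

On group $g$, the allocation is constant and lies within $1/(4(n+2))$ of $\bar x_g$. So $x^z$ takes values in $[0,1]$ and is monotone. The table determines $c$, because $c(r,r)=0$. Hence $z\mapsto x^z$ is affine and injective.

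**Constraints within a group.** Types $j^-$ and $j^+$ have the same transitions and the same allocation, and their values differ by 1. For this pair, (1) is equivalent to

$$w_h(j^+)-w_h(j^-)=x^z(hj^+). \tag{4}$$

Now let $t,r\in L$, and substitute (4) at history $hr$ into (1). The differences of $c$ telescope, and (1) becomes

$$w_h(t)-w_h(r)\ \ge\ \psi(t)-\psi(r)+\eta\lambda\,c(t,r)+D'_t(w_{hr})-D'_r(w_{hr}),$$

where $\psi(t)=t\bar x_{n+1}+\eta\sum_{j=1}^t\bar x_j$.

Let $\bar w\in\mathbb Q^L$ be the unique solution of $\bar w(t)=\psi(t)+D'_t(\bar w)$. This equation is a contraction, and it gives $\bar w(0)=0$ and $\|\bar w\|_\infty\le4n$. Under the substitution

$$w_h(t)=w_h(0)+\bar w(t)+\eta\lambda\,u_h(t)\qquad(t\in L), \tag{5}$$

the preceding inequality is exactly (2) with $D'$ in place of $D$.

Suppose $p$ implements $x^z$. By Lemma 2.1, its continuation values define through (5) a bounded solution $u$. Lemma B.1 then yields a $Q$-tree with root $z$. This proves (b) and the "only if" part of (a).

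**Constraints between groups.** Conversely, suppose a $Q$-tree with root $z$ exists, and take the solution $u$ from Lemma B.1. For $h\in\mathcal T^*$, let $h^\circ$ be $h$ with all reports outside $L$ deleted. Define

$$w'_h(t)=\bar w(t)+\eta\lambda u_{h^\circ}(t)\ \ (t\in L),\qquad w'_h(j^-)=0,\qquad w'_h(j^+)=x^z(hj^+).$$

Then $\|w'_h\|_\infty\le5n$. For $t$ in group $g$, let

$$w_h(t)=\frac{Mg^2}{2(n+2)}+w'_h(t).$$

By (4) and (5), this family satisfies (1) within each group.

Let $t$ and $r$ lie in distinct groups $g$ and $g'$, and put $\delta=g-g'$. Since $|v_t-v_r-M\delta|\le n$,

$$w_h(t)-w_h(r)-(v_t-v_r)x^z(hr)\ \ge\ \frac{M}{n+2}\Big(\frac{\delta^2}2-\frac{|\delta|}4\Big)-11n\ \ge\ 14n .$$

The vector $F_t-F_r$ sums to zero on each group. Hence

$$\gamma\langle F_t-F_r,w_{hr}\rangle=\gamma\langle F_t-F_r,w'_{hr}\rangle\le10n .$$

So (1) holds for all pairs, which proves (a). The construction clearly takes polynomial time.

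### B.3 Finite Horizons

In the last period only, build the table from $c^{\rm end}$ in place of $c$. Here $c^{\rm end}(t,0)=c^{\rm end}(0,t)=-\bar u(t)$ for $t\neq0$, the diagonal is zero, and all other entries are $-4$.

In (5), replace $\bar w$ by $\bar w_{|h|}$, where

$$\bar w_{T-1}(t)=t\bar x_{n+1},\qquad \bar w_\tau(t)=\psi(t)+D'_t(\bar w_{\tau+1}).$$

These vectors are again bounded by $4n$. Equation (4) holds in every period. The constraints within $L$ become:

- $u_h=0$, when $|h|=T-1$;
- $|u_h(t)|\le\bar u(t)$ for all $t$, when $|h|=T-2$;
- inequality (2) with $D'$, when $|h|\le T-3$.

If a $Q$-tree with root $z$ exists, use the solution from Lemma B.1 for $|h|\le T-2$, and zero for $|h|=T-1$. It meets these three conditions. The estimate between groups is unchanged, so the rule is implementable.

Conversely, suppose the rule is implementable. Backward induction in (3), starting from $\bar u(n)=0$, gives $u_h(n)=0$. So $D'$ can be replaced by $D$.

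Now repeat the first part of the proof of Lemma B.1. The upper bounds hold for $|h|\le T-2$, by backward induction from the second condition above. The lower bounds hold for $|h|\le T-4$. We obtain $Z^-=-Z^+$ and $Z^+\in Q$ at every $h(\nu)$ with $|\nu|\le T-5$. The links between these nodes hold as before. Reading the last layer of children from the blocks $Z_a^+$ gives a $Q$-tree of depth $T-5$ with root $z$. This proves (c). ∎

## C Omitted Proofs

**Proof of Lemma 2.1.** Suppose $p$ implements $x$. By full support, continuation values are finite, and every pair $(h,t)$ occurs with positive probability under truthful reporting. A single misreport at $(h,t)$ is therefore unprofitable:

$$w_h(t)\ \ge\ v_tx(hr)-p(hr)+\gamma\langle F_t,w_{hr}\rangle,\qquad\text{with equality if }t=r. \tag{6}$$

Subtracting the equality for type $r$ gives (1).

Type $t$ can also report $r$ and then report an independent simulation of the chain started at $r$. Her payments then have the same law as those of a truthful type $r$. Hence $w_h(t)\ge w_h(r)-B$. Adding a constant to any $w_h$ preserves (1), so we can move every $w_h$ into $[0,B]^{\mathcal T}$.

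Conversely, take a bounded family satisfying (1), shifted to be nonnegative. Set

$$p(hr)=v_rx(hr)+\gamma\langle F_r,w_{hr}\rangle-w_h(r). \tag{7}$$

These payments are bounded and satisfy (6). Iterating (6) shows that no strategy earns more than $w_h(t)$ from $(h,t)$, and that truthful reporting earns exactly this amount. The finite-horizon proof is the same. ∎

Let $\mathrm{LP}_K$ be the system with variables $w_h\in[0,B]^{\mathcal T}$ for $|h|\le K$, and constraints (1) for $|h|<K$. By Lemma 2.1 and compactness, $x$ is implementable if and only if every $\mathrm{LP}_K$ is feasible.

**Monomial vectors.** For $y\in\mathbb N^q$ and a degree $e\ge1$, let $\mathrm{mon}(y)$ list all monomials in $y$ of degree at most $e$, starting with the constant 1. By the binomial theorem,

$$\mathrm{mon}(y+\mathbf 1_a)=S_a\,\mathrm{mon}(y),$$

where $S_a$ is a nonnegative integer matrix with row sums at most $2^e$. For a word $\nu\in[q]^*$, let $y(\nu)$ count its letters, and put

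$$\mu_\nu=2^{-e|\nu|}\,\mathrm{mon}(y(\nu)).$$

Then $\mu_{\nu a}=2^{-e}S_a\mu_\nu$, and all entries of $\mu_\nu$ lie in $[0,1]$. For a polynomial $P$ of degree at most $e$, the number $2^{-e|\nu|}P(y(\nu))$ is a fixed linear function of $\mu_\nu$.

**Proof of Theorem 3.1.** (ii) ⇒ (i). The set of $z$ for which $\mathrm{LP}_K$ is feasible for $x^z$ is a projection of a rational polytope. Its inequalities can be computed by Fourier–Motzkin elimination. Listing them for all $K$ defines $C$.

(i) ⇒ (ii). Clear denominators, so that $C$ is cut out by $\langle\alpha,z\rangle\le\beta$ for $(\alpha,\beta)$ in a c.e. set $\mathcal A\subseteq\mathbb Z^{k+1}$. For $y\in\mathbb N^q$ with $q\ge 2k+2$, put

$$(\alpha(y),\beta(y))=(y_1-y_2,\ y_3-y_4,\ \dots,\ y_{2k+1}-y_{2k+2}).$$

By Matiyasevich's theorem, there are $q$ and an integer polynomial $P$ such that $\mathcal A=\{(\alpha(y),\beta(y)):P(y)=0\}$.

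We claim that a point $z$ of the cube lies in $C$ if and only if

$$\langle\alpha(y),z\rangle-\beta(y)\ \le\ P(y)^2\,(y_1+\dots+y_q)\qquad\text{for all }y\in\mathbb N^q. \tag{8}$$

When $P(y)=0$, this is a defining inequality of $C$. When $P(y)\ne0$, it holds throughout the cube. The claim follows.

Let $e\ge1$ bound the degree in $y$ of both sides, and consider the vectors $\mu_\nu\otimes(1,z)$. Each child is a fixed linear image of its parent. Inequality (8) at $y(\nu)$, multiplied by $2^{-e|\nu|}$, is a fixed linear inequality in $\mu_\nu\otimes(1,z)$.

Let $Q$ consist of these linear relations, this inequality, and the bounds of the cube. A $Q$-tree with root $\mu_\varnothing\otimes(1,z)$ must consist of the vectors $\mu_\nu\otimes(1,z)$. It therefore exists exactly when (8) holds. The root is an injective affine function of $z$, so Theorem 3.3(a) finishes the proof. ∎

**Proof of Corollary 3.2.** (a) Non-implementability is c.e., because it is witnessed by an infeasible $\mathrm{LP}_K$.

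For hardness, let $A\subseteq\{1,2,\dots\}$ be the halting set. Let $C\subseteq[-1,1]^2$ be cut out by

$$z_2-\frac{2z_1}{i}+\frac1{i^2}\ \ge\ \frac1{i^2(i+1)^2}\qquad(i\in A).$$

At the point $\zeta_j=(1/j,1/j^2)$, the left side equals $(1/j-1/i)^2$. So inequality $i$ fails at $\zeta_j$ exactly when $j=i$. In the environment given by Theorem 3.1, the rule $x^{\zeta_j}$ is therefore implementable if and only if $j\notin A$.

If the implementable rules formed a semialgebraic set, then so would the set of real $j\ge1$ with $x^{\zeta_j}$ implementable. Then $A$ would be finite or cofinite, which is false.

(b) Take the comparison system of Section B.1 for the polytope and root used in (a), with $\eta\le\gamma/(100n^2)$. Let both the types and the items be indexed by $L$. Type $t$ values item $r$ at $c(t,r)+4\ge0$, and report $r$ receives item $r$. Let $\omega$ be uniform and $F_t=\omega+D_t/\gamma$.

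The proof of Lemma 2.1 uses only that values are bounded. It applies here, and (1) becomes (2). By Lemma B.1, the rule is implementable if and only if $j\notin A$. ∎

**Proof of Theorem 4.1.** Let $A_0,A_1$ be disjoint c.e. sets with no computable separating set. Choose integer polynomials $P_0,P_1$ in $y\in\mathbb N^q$ such that $i\in A_\iota$ if and only if $P_\iota$ has a zero with $y_1=i$. Let $e\ge1$ bound the degrees of $P_0^2$ and $P_1^2$.

A tree node carries a monomial vector $\mu_\nu$ and a scalar $\sigma_\nu$. Write $\xi_\nu=2^{e|\nu|}\sigma_\nu$. Let $Q$ impose the bounds of the cube together with:

- $\mu_{\nu a}=2^{-e}S_a\mu_\nu$ for all $a$;
- $\sigma_{\nu a}=2^{-e}\sigma_\nu$ for $a\ne1$;
- $0\le\xi_\nu\le1$, $\ \xi_\nu\le P_0(y(\nu))^2$, and $\ 1-\xi_\nu\le P_1(y(\nu))^2$.

After multiplication by $2^{-e|\nu|}$, the last conditions are fixed linear inequalities in $(\mu_\nu,\sigma_\nu)$. The root has $\mu_\varnothing=\mathrm{mon}(0)$. It has $\sigma_\varnothing=1$ if $0\in A_1$, and $\sigma_\varnothing=0$ otherwise.

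Set $\xi_\nu=1$ when $y_1(\nu)\in A_1$, and $\xi_\nu=0$ otherwise. Since $A_0$ and $A_1$ are disjoint, this is a $Q$-tree. By Theorem 3.3(a) and Lemma 2.1, bounded payments implement the associated rule.

Now take any $Q$-tree with this root, and let $\nu$ be the word consisting of $i$ ones. The descendants of $\nu$ along letters $a\neq1$ share the value $\xi_\nu$, and they reach every $y$ with $y_1=i$. Hence $\xi_\nu=0$ if $i\in A_0$, and $\xi_\nu=1$ if $i\in A_1$.

Suppose a bounded computable $p$ implemented the rule. Truncating the discounted sums would compute its continuation values to any precision. By Theorem 3.3(b), we could then compute $\xi_\nu$ to within $1/4$ for each $i$. Rounding would give a computable set separating $A_0$ from $A_1$, a contradiction.

Finally, fix a finite automaton, and include the last report in its state. Continuation values are rational affine functions of its finitely many outputs. So (6) is a finite system of rational linear inequalities in those outputs. If it had a real solution, it would have a rational one, giving bounded computable payments. ∎

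**Proof of Theorem 4.2.** We reduce from the truth of a quantified Boolean formula with $N$ variables and a matrix in conjunctive normal form.

A node vector has blocks $0,\dots,N$. Block $j$ has the form $(\mu,\xi_1,\dots,\xi_j)$, with $0\le\mu\le1$ and $0\le\xi_i\le\mu$. A node has two children, labeled by the truth values $a\in\{0,1\}$. The polytope $Q$ imposes these bounds on the parent and both children, together with the following conditions.

- Block 0 of each child is zero.
- For $j<N$, block $j+1$ of child $a$ has $\xi_{j+1}=a\mu$.
- For $j<N$, delete that last coordinate from block $j+1$ of each child. If variable $j+1$ is universal, both remaining vectors equal block $j$ of the parent. If it is existential, they sum to block $j$ of the parent.
- Block $N$ of the parent satisfies $\sum_{i\text{ positive}}\xi_i+\sum_{i\text{ negated}}(\mu-\xi_i)\ge\mu$ for each clause.

The root has block 0 equal to 1 and all other blocks zero.

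Suppose the formula is true, and fix a winning strategy. At each node $\nu$ of depth $j\le N$ that is consistent with the strategy, set block $j$ to $(1,\nu)$. Set every other block of every node to zero. This is a $Q$-tree.

Conversely, take a $Q$-tree of depth $N$ with this root. By induction, block $j$ at a node $\nu$ of depth $j\le N$ equals $\mu(1,\nu)$ for some $\mu\ge0$. The only point to check is an existential split. There, an equality $\xi_i=0$ or $\xi_i=\mu$ for the sum forces the same equality for both summands.

Positive $\mu$ passes to both children at a universal variable, and to at least one child at an existential variable. At depth $N$, positive $\mu$ means that $\nu$ satisfies every clause. So the formula is true.

Theorem 3.3(c) with $T=N+5$ completes the reduction. ∎

**Proof of Proposition 4.3.** (a) The buyer faces a finite discounted Markov decision process. Its state consists of the automaton state, her previous report and her current type. Linear programming solves this process and evaluates truthful reporting.

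(b) If $\mathrm{LP}_K$ is infeasible, $x$ is not implementable. Otherwise, use the payments (7) in the first $K$ periods and charge nothing afterward.

By (6), the expected payoff of the first $K$ periods, plus $\gamma^K$ times the terminal value $w$, is maximized by truthful reporting. Both that terminal value and the actual continuation payoff lie in $[0,B]$. So no deviation gains more than $2B\gamma^K$.

(c) Write $F_t=\bar F+\kappa_t\Delta$ with rational scalars $\kappa_t$ and a rational vector $\Delta$. Then (1) involves $w_{hr}$ only through the scalar $\langle\Delta,w_{hr}\rangle$.

Consider the linear program with two vectors $w^{r',-},w^{r',+}\in[0,B]^{\mathcal T}$ for each previous report $r'$, and scalars $\sigma^{r',\pm,r}$. Its constraints are

$$w^{r',\pm}(t)-w^{r',\pm}(r)\ \ge\ (v_t-v_r)x(r',r)+\gamma(\kappa_t-\kappa_r)\,\sigma^{r',\pm,r},$$

$$\langle\Delta,w^{r,-}\rangle\ \le\ \sigma^{r',\pm,r}\ \le\ \langle\Delta,w^{r,+}\rangle .$$

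Suppose $x$ is implementable. For each $r'$, consider the vectors that start a $[0,B]$-valued solution of (1) after previous report $r'$. They form a nonempty compact set. Take $w^{r',-}$ and $w^{r',+}$ to minimize and maximize $\langle\Delta,\cdot\rangle$ over this set, and take the scalars from their successors. This solves the program.

Conversely, suppose the program is feasible. Take any point of the segment $[w^{r',-},w^{r',+}]$ and any report $r$. By linearity, the point satisfies (1) with some successor in the segment $[w^{r,-},w^{r,+}]$. Iterating gives a bounded solution of (1).

The program has polynomial size and is jointly linear in $x$ and its variables. This proves both claims. ∎
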